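\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NB}{\mathcal{NB}}
\newcommand{\GB}{\mathcal{GB}}
\newcommand{\Pd}{\mathcal{P}_\delta}
\newcommand{\pmat}[1]{\begin{pmatrix}#1\end{pmatrix}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Sharp Size Bounds for Positivity Testing of Polynomial Matrices\\ via Free Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large a Gram matrix must be to certify that a polynomial matrix is positive semidefinite on $[0,1]^m$. Fix $m$ and a degree $d\ge2$, and suppose the eigenvalues lie in $[\delta,1]$. In the worst case over all matrix dimensions $n$, the Gram matrix needs $K=\Theta(\delta^{-(m-1)/2})$ block rows of height $n$, even if the basis functions are arbitrary and depend on the input. The same order is optimal among all linear matrix inequality tests whose coefficients do not depend on $n$. For $m\ge2$, subdivision into cubes needs $\Omega(\delta^{-m/2})$ cells in the worst case with every termination test of bounded $K$, and positive semidefinite Bernstein coefficients already attain this order. In one variable, we show that the matrix geometric mean test of Harris and Parrilo is not sound, and that its natural repair needs $\Theta(\delta^{-1/2})$ subdivisions in the worst case.
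\end{abstract}

\section{Introduction}\label{sec:intro}

A symmetric $n\times n$ polynomial matrix of degree $d$ in one variable has a Bernstein expansion
\[
P(x)=\sum_{i=0}^d b_i(x)P_i,\qquad b_i(x)=\binom di x^i(1-x)^{d-i},
\]
and products of the $b_i$ give a similar expansion in $m$ variables. How expensive is it to certify that $P(x)\succeq0$ on $[0,1]^m$? The question is basic in robust semidefinite programming, where $m$ is often small and $n$ is large. Two families of tests are in common use.
\begin{enumerate}
\item \textbf{Bernstein tests:} The test $\NB$ accepts $P$ if all its Bernstein coefficients are positive semidefinite. When it fails, one subdivides the domain and tries again. Harris and Parrilo \cite{HP} proposed a more permissive test based on geometric means of neighboring coefficients. They observed that it saves about $20\%$ of the subdivisions on random univariate matrices, and asked what other inexpensive tests exist.
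\item \textbf{Sums of squares:} One searches for an identity $P=\sum_j g_jF_j^TF_j$ with nonnegative weights $g_j$ and polynomial matrices $F_j$ \cite{SH}. When the search fails, one raises the degree of the $F_j$.
\end{enumerate}
Bernstein coefficients and sums of squares both give identities of the following shape.

\begin{defn}\label{def:cert}
A \emph{certificate of size $K$} for $P$ on a set $X$ consists of a function $W$ from $X$ to the positive semidefinite $K\times K$ matrices, and a constant matrix $G=[G_{ij}]_{i,j=1}^K\succeq0$ with $n\times n$ blocks, such that
\begin{equation}\label{eq:cert}
P(x)=\sum_{i,j=1}^K W_{ij}(x)\,G_{ij}\qquad\text{for all }x\in X.
\end{equation}
\end{defn}

\begin{defn}
$\Pd$ (``positive with margin $\delta$'') is the set of symmetric polynomial matrices, of any dimension $n$ and of degree at most $d$ in each variable, with $\delta I\preceq P(x)\preceq I$ on $[0,1]^m$.
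\end{defn}

For $\NB$, the matrix $W$ is diagonal and lists the Bernstein polynomials. For sums of squares, it is the direct sum of the matrices $g_jvv^T$, where $v$ is a vector of monomials. In general $W$ need not be polynomial or continuous, and it may depend on $P$. Adaptive subdivision and data-dependent changes of basis are therefore included. So is every sound linear matrix inequality (LMI) test whose coefficients do not depend on $n$ (Lemma~\ref{lem:lmi}).

Our main result gives the best possible tradeoff between size and margin. In the three theorems below, $\delta>0$ is sufficiently small, and $c,C>0$ depend only on $m$ and $d$.

\begin{thm}\label{thm:main}
Let $m\ge1$ and $d\ge2$.
\begin{enumerate}
\item[(a)] Every $P\in\Pd$ has a certificate on $[0,1]^m$ of size at most $C\delta^{-(m-1)/2}$, with $W$ independent of $P$ and $n$.
\item[(b)] There is a quadratic $P\in\Pd$, of dimension depending on $m$ and $\delta$, all of whose certificates on $[0,1]^m$ have size at least $c\,\delta^{-(m-1)/2}$.
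\end{enumerate}
\end{thm}

Thus one variable can be handled at constant cost, and each further variable costs as much as a grid of spacing $\sqrt\delta$. The certificate in (a) uses long thin cells. The usual methods treat all variables alike, and they cannot save even that one variable.

\begin{thm}\label{thm:methods}
Let $m\ge2$ and $d\ge2$. The matrix $P$ in Theorem~\ref{thm:main}(b) can be chosen so that the following also hold.
\begin{enumerate}
\item[(a)] If $[0,1]^m$ is subdivided into $R$ axis-parallel cubes, and $P$ has a certificate of size at most $K$ on each, then $R\ge c\,K^{-m/(m-1)}\delta^{-m/2}$.
\item[(b)] If $P=\sum_{j=1}^q g_jF_j^TF_j$ on $[0,1]^m$, where the $g_j$ are arbitrary nonnegative functions and the $F_j$ have degree at most $r$ in each variable, then $r+1\ge c\,q^{-1/(m-1)}\delta^{-1/2}$.
\end{enumerate}
\end{thm}

The test $\NB$ certifies every element of $\Pd$ with $O(\delta^{-m/2})$ cubes. So in two or more variables, no termination test of bounded size improves its worst case by more than a constant factor. On a Euclidean ball, the obstruction appears already for affine matrices, the case of ellipsoidal uncertainty \cite{BTN}.

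\begin{thm}\label{thm:ball}
Let $m\ge1$, and consider affine symmetric matrices $A(y)$ of any dimension with $\delta I\preceq A(y)\preceq I$ on the unit ball of $\R^{m+1}$. A single $W$ of size at most $C\delta^{-(m-1)/2}$ certifies all of them on the ball. Some of them have no certificate of size less than $c\,\delta^{-(m-1)/2}$.
\end{thm}

These lower bounds require $n$ to grow as $\delta\to0$, because $W=P$ and $G_{ij}=e_ie_j^T$ always form a certificate of size $n$. Our proof gives no explicit bound on $n$. The theorems concern certificates of the form \eqref{eq:cert}, and not the running time of arbitrary algorithms.

Section~\ref{sec:uni} treats one variable, including a counterexample to the matrix test of \cite{HP} and a repair. Section~\ref{sec:multi} proves Theorems~\ref{thm:main} and~\ref{thm:methods}, and Section~\ref{sec:ball} proves Theorem~\ref{thm:ball}.

\subsection{Related work}

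The quadratic convergence of Bernstein coefficients under subdivision is classical; see \cite{Le}. For scalar polynomials in one variable, adaptive subdivision gives certificates of polynomial bit size \cite{BCR}. For matrices, Oishi \cite{Oi} proved error bounds for subdivision in robust semidefinite programming, and Quarez \cite{Qu} studied piecewise certificates.

For sums of squares, degree $O(\delta^{-1/2})$ suffices for matrices on the sphere \cite{FF} and for scalars on the cube \cite{LS}. Theorem~\ref{thm:methods}(b) is a lower bound with the same exponent. Other degree bounds, upper and lower, can be found in \cite{BS,Hu,Bl}. Such results describe particular hierarchies, and leave open whether a different basis could be far smaller. Treating one variable exactly and the others approximately, as in Theorem~\ref{thm:main}(a), is also the idea behind Dritschel's factorization theorem \cite{Dr}.

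The closest lower bounds that allow arbitrary bases are of two kinds. Scheiderer \cite{Sc} and Fawzi \cite{Fa} showed that certain cones of nonnegative polynomials and of positive maps have no exact semidefinite representation. These theorems give no rate in $\delta$. Lee, Raghavendra and Steurer \cite{LRS} and Harrow, Natarajan and Wu \cite{HNW} proved size bounds as the number of variables grows. All four works allow more general formulations than we do. We keep $m$ fixed and obtain the exact order in $\delta$, which to our knowledge was not known for any $m\ge2$.

Our main tool is the strong convergence of random matrices \cite{HT,Sz}. Pisier \cite{Pi} used related estimates to bound the dimension of matrix models of operator spaces.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $S^n$ for the real symmetric $n\times n$ matrices, and $\|\cdot\|$ for the Euclidean and operator norms. For $A\in S^n$, the matrix $A_+$ is obtained by replacing the negative eigenvalues by zero. The geometric mean of $A,B\succ0$ is $A\#B=A^{1/2}(A^{-1/2}BA^{-1/2})^{1/2}A^{1/2}$. For $A,B\succeq0$ it is the limit of $(A+\varepsilon I)\#(B+\varepsilon I)$ as $\varepsilon\downarrow0$. It commutes with invertible congruences.

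\subsection{Certificates and linear matrix inequalities}

Given a certificate, write $G=\sum_\rho g^\rho(g^\rho)^T$, and split each $g^\rho\in\R^K\otimes\R^n$ into vectors $g^\rho_1,\dots,g^\rho_n\in\R^K$. Then \eqref{eq:cert} becomes
\begin{equation}\label{eq:gram}
P_{\beta\beta'}(x)=\sum_\rho (g^\rho_\beta)^TW(x)\,g^\rho_{\beta'},
\end{equation}
which shows that $P(x)\succeq0$. Certificates can be added by taking direct sums, and their sizes add. Multiplication by a nonnegative function can be absorbed into $W$. In particular, certificates on the cells of a subdivision combine into one on the whole domain: assign each point to a single cell, extend each $W$ by zero, and add.

\begin{defn}
Let $P_\alpha$ be the monomial coefficients of $P$. A \emph{dimension-free LMI test of size $K$} accepts $P$ if there are matrices $Y_j\in\R^{n\times n}$ such that
\[
G(P,Y):=\sum_\alpha A_\alpha\otimes P_\alpha+\sum_j\big(B_j\otimes Y_j+B_j^T\otimes Y_j^T\big)\succeq0
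\]
and the $P_\alpha,Y_j,Y_j^T$ satisfy a given list of homogeneous linear equations with scalar coefficients. The matrices $A_\alpha\in S^K$, $B_j\in\R^{K\times K}$ and the equations do not depend on $n$. The test is \emph{sound} on $X$ if it accepts only matrices that are positive semidefinite on $X$.
\end{defn}

For a fixed $W$, searching for $G$ in \eqref{eq:cert} is such a test. The converse is a version of the factorization theorem of Gouveia, Parrilo and Thomas \cite{GPT}.

\begin{lem}\label{lem:lmi}
If a dimension-free LMI test of size $K$ is sound on $X$ and accepts $P$, then $P$ has a certificate of size $K$ on $X$.
\end{lem}
\begin{proof}
Let $\mathcal C$ be the cone of feasible pairs $(p,y)$ for $n=1$, and let $U\subset\R^K$ be the sum of the ranges of the matrices $G(p,y)$ with $(p,y)\in\mathcal C$. A finite sum of these matrices is positive definite on $U$. Within its linear span, $\mathcal C$ is therefore defined by a strictly feasible LMI on $U$. For $x\in X$, the functional $(p,y)\mapsto p(x)$ is nonnegative on $\mathcal C$. Semidefinite duality gives $W(x)\succeq0$ with $p(x)=\tr(W(x)G(p,y))$ on $\mathcal C$.

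Now let $(P,Y)$ be feasible in dimension $n$, and put $G=G(P,Y)$. For every $u\in\R^n$, the pair $(u^TPu,(u^TY_ju)_j)$ lies in $\mathcal C$, and its matrix is $[u^TG_{ij}u]$. Hence the two sides of \eqref{eq:cert} are symmetric matrices with the same quadratic form.
\end{proof}

Together with Theorem~\ref{thm:main}, this shows that the smallest sound dimension-free LMI test accepting all of $\Pd$ has size $\Theta(\delta^{-(m-1)/2})$.

\paragraph{Subdivision method} This method applies a test to the current cube, rescaled to $[0,1]^m$. If the test fails, it halves all sides and recurses. The following standard estimate shows that with $\NB$ it produces $O(\delta^{-m/2})$ cubes on $\Pd$.

\begin{lem}\label{lem:nb}
There is $C_0=C_0(m,d)$ such that every $P\in\Pd$ passes $\NB$ on every subcube of side $h\le\sqrt{\delta/C_0}$.
\end{lem}
\begin{proof}
Let $p=u^TPu$ with $\|u\|=1$. Since $|p|\le1$ on $[0,1]^m$, its derivatives are bounded in terms of $m$ and $d$. After rescaling the subcube, $p$ is an affine function plus a polynomial with coefficients $O(h^2)$. The Bernstein coefficients of an affine function are its values at equally spaced nodes. So each Bernstein coefficient of $p$ is within $C_0h^2$ of a value of $p$, and is at least $\delta-C_0h^2\ge0$.
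\end{proof}

\subsection{Free semicircular operators}

Let $\mathcal F$ be the Hilbert space whose orthonormal basis consists of the words in letters $1,\dots,r$, and let $\Omega$ be the empty word. Let $T_j$ prepend the letter $j$. Then
\[
T_j^*T_j=1,\qquad T_i^*T_j=0\quad(i\ne j),\qquad T_j^*\Omega=0.
\]
The operators $\hat S_j=T_j+T_j^*$ form a free semicircular family, and $\|\hat S_j\|\le2$.

\begin{fact}[Strong convergence]\label{fact:strong}
There are tuples $S^{(M)}=(S_1^{(M)},\dots,S_r^{(M)})$ in $S^M$, for $M=1,2,\dots$, such that for every $k$ and every noncommutative polynomial $q$ with coefficients in $\R^{k\times k}$,
\[
\|q(S^{(M)})\|\to\|q(\hat S)\|,\qquad
\frac1M\tr q(S^{(M)})\to\sum_{i=1}^k\langle e_i\otimes\Omega,\;q(\hat S)\,e_i\otimes\Omega\rangle .
\]
\end{fact}

Independent normalized GOE matrices have this property almost surely. The trace limit is Voiculescu's asymptotic freeness \cite[Section 5.4]{AGZ}. The norm limit is Schultz's real version \cite{Sz} of the theorem of Haagerup and Thorbj{\o}rnsen \cite{HT}. It passes from scalar to matrix coefficients because injective $*$-homomorphisms of $C^*$-algebras are completely isometric. For self-adjoint $q$, applying it to $\lambda-q$ with $\lambda$ large shows that the bottom of the spectrum converges as well.

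Let $\sigma$ be the semicircle distribution on $[-2,2]$. Its orthonormal polynomials are given by $u_0=1$, $u_1=\lambda$ and $u_{j+1}=\lambda u_j-u_{j-1}$. They satisfy $u_j(z+z^{-1})=z^j+z^{j-2}+\dots+z^{-j}$, so
\begin{equation}\label{eq:cheb}
|u_j|\le j+1\ \text{ on }[-2,2],\qquad 0<u_j(2\cosh s)\le(j+1)e^{js}\ \text{ for }s\ge0.
\end{equation}

\section{The univariate case}\label{sec:uni}

\subsection{An exact certificate}

In one variable the size need not depend on $\delta$, by a classical factorization.

\begin{fact}[see \cite{CLR}]\label{fact:binary}
A symmetric matrix of real binary forms of degree $2d$ that is positive semidefinite on $\R^2$ equals $F^TF$ for a real matrix $F$ of binary forms of degree $d$.
\end{fact}

\begin{lem}\label{lem:exact}
Every univariate $P$ of degree at most $d$ that is positive semidefinite on $[0,1]$ has a certificate of size $d+1$, with $W=vv^T$ and $v_i(x)=x^{i/2}(1-x)^{(d-i)/2}$.
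\end{lem}
\begin{proof}
Apply Fact~\ref{fact:binary} to $\sum_i\binom di y^{2i}z^{2(d-i)}P_i$, and set $y=\sqrt x$ and $z=\sqrt{1-x}$. This gives $P=F^TF$ with $F=\sum_iv_iF_i$. Take $G_{ij}=F_i^TF_j$.
\end{proof}

\subsection{The geometric mean test}

The aim of \cite{HP} is to replace the search for such a certificate by an explicit formula. Let $w_i=\frac12$ for $1<i<d-1$ and $w_i=1$ otherwise, and put
\[
\tau_i=2\binom di^{-1}\sqrt{w_{i-1}w_{i+1}\binom d{i-1}\binom d{i+1}}.
\]
Their test $\GB$ accepts $P$ if $P_0,P_d\succeq0$ and
\begin{equation}\label{eq:gb}
P_i+\tau_iD_i\succeq0\quad\text{for }1\le i\le d-1,
\end{equation}
where $D_i=(P_{i-1})_+\#(P_{i+1})_+$. It is sound for $n=1$. Section 5 of \cite{HP} states that it is sound for all $n$, but this fails for $2\times2$ cubics.

\begin{example}
Let $d=3$, so that $\tau_1=\tau_2=2/\sqrt3$, and take
\[
P_0=\frac13\pmat{1&1\\1&1},\quad P_1=\pmat{4&0\\0&-1},\quad P_2=\pmat{1&7\\7&1},\quad P_3=\pmat{432&0\\0&0}.
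\]
Here $(P_2)_+=12P_0$ and $P_3=108(P_1)_+$. Both means in \eqref{eq:gb} are thus means of proportional matrices, and
\[
P_1+\tau_1D_1=\frac13\pmat{16&4\\4&1}\succeq0,\qquad P_2+\tau_2D_2=\pmat{49&7\\7&1}\succeq0.
\]
So $\GB$ accepts $P$. However, the lower right entry of $P(1/3)$ is $-10/81$.
\end{example}

The argument in \cite{HP} takes $D_i$ to vanish when a neighboring coefficient is indefinite. Making this part of the definition repairs the test. Let $\GB'$ be the same test with $D_i=P_{i-1}\#P_{i+1}$ if both neighbors are positive semidefinite, and $D_i=0$ otherwise. It agrees with $\GB$ for $n=1$, and it accepts whatever $\NB$ accepts.

\begin{defn}
$P$ is \emph{separable of degree $r$} on a box if it is a finite sum $\sum_jf_jA_j$, where $A_j\succeq0$ and the $f_j$ are polynomials of degree at most $r$ in each variable that are nonnegative on the box.
\end{defn}

\begin{prop}\label{prop:repair}
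If $\GB'$ accepts $P$, then $P$ is separable of degree $d$ on $[0,1]$. In particular, $\GB'$ is sound.
\end{prop}
\begin{proof}
Let $\mathcal I$ be the set of $1\le i\le d-1$ with $P_{i-1},P_{i+1}\succeq0$. For $i\in\mathcal I$ put
\[
\Phi_i=w_{i-1}b_{i-1}P_{i-1}-\tau_ib_iD_i+w_{i+1}b_{i+1}P_{i+1}.
\]
One invertible congruence diagonalizes $P_{i-1}$ and $P_{i+1}$, and hence $D_i$. If $p,p'$ are corresponding diagonal entries of the first two, the entry of $\Phi_i$ is the polynomial
\[
\big(\sqrt{w_{i-1}b_{i-1}p}-\sqrt{w_{i+1}b_{i+1}p'}\,\big)^2 .
\]
So $\Phi_i$ is separable. The $j$th Bernstein coefficient of $P-\sum_{i\in\mathcal I}\Phi_i$ is $(1-\nu_jw_j)P_j+\tau_jD_j$, where $\nu_j$ counts the neighbors of $j$ in $\mathcal I$, and the last term is absent for $j=0,d$. If $\nu_j=0$, this is positive semidefinite because $P$ was accepted. If $\nu_j>0$, it is positive semidefinite because $P_j\succeq0$ and $\nu_jw_j\le1$.
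\end{proof}

\subsection{How many subdivisions?}

Separability limits what the test can achieve. The next argument is a form of Korovkin's saturation phenomenon for positive polynomial operators \cite{Ko}, and it works in any number of variables.

\begin{prop}\label{prop:sep}
Let $v=(1,x_1,\dots,x_m)^T$. If $vv^T+\delta I$ is separable of degree $r$ on an axis-parallel box in $[0,1]^m$, then every side of the box is at most $C_r\sqrt\delta$, where $C_r$ depends only on $r$.
\end{prop}
\begin{proof}
Restrict to an edge of the box, with coordinate $x$ and length $h$, and to the corresponding $2\times2$ principal submatrix. We may assume $A_j=(\alpha_j,\beta_j)^T(\alpha_j,\beta_j)$. Testing against $(1,0)$ and $(-x,1)$ gives
\[
\sum_j\alpha_j^2f_j(x)=1+\delta,\qquad \sum_j(\beta_j-\alpha_jx)^2f_j(x)=\delta(1+x^2)\le2\delta .
\]
By equivalence of norms, $\max f_j\le(\kappa/h)\int f_j$ on the edge, with $\kappa$ depending only on $r$. So an interval of length $h/(2\kappa)$ carries at most half of $\int f_j$. It follows that
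\[
\int(\beta_j-\alpha_jx)^2f_j\ge\frac{h^2}{32\kappa^2}\,\alpha_j^2\int f_j .
\]
Summing over $j$ gives $h\le8\kappa\sqrt\delta$.
\end{proof}

For $\delta\le1$, the matrix $(vv^T+\delta I)/(m+2)$ has margin $\delta/(m+2)$. So for $m=1$ and $d\ge2$, Lemma~\ref{lem:nb} and Propositions~\ref{prop:repair} and~\ref{prop:sep} show that both $\NB$ and $\GB'$ need $\Theta(\delta^{-1/2})$ intervals in the worst case, already for $n=2$. Lemma~\ref{lem:exact} avoids this cost by giving up separability. We now show that giving it up saves only one variable.

\section{Several variables}\label{sec:multi}

Throughout this section $m\ge2$. For $m=1$, part (a) of Theorem~\ref{thm:main} is Lemma~\ref{lem:exact} and part (b) is trivial.

\subsection{An optimal certificate}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Subdivide the last $m-1$ variables into $O(\delta^{-(m-1)/2})$ cubes that are small enough for Lemma~\ref{lem:nb}. On each one, expand $P$ in the Bernstein basis of these variables. The coefficients are polynomial matrices in $x_1$ of degree at most $d$. By Lemma~\ref{lem:nb}, applied for each fixed $x_1$, they are positive semidefinite on $[0,1]$. Certify them by Lemma~\ref{lem:exact}, multiply by the Bernstein polynomials, and add. Each cell contributes $(d+1)^m$ to the size, and $W$ does not depend on $P$.
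\end{proof}

\subsection{A hard instance}

Choose an integer $J\ge1$, and then $\mu\in(0,1)$, such that
\begin{equation}\label{eq:const}
44J^3\Big(\mu+m\big(1-\tfrac1m\big)^{J-1}\Big)^{1/2}\le\frac1{320J^2}.
\end{equation}
Define $t$ by $2+4t=2\cosh\frac1{2J}$, so that $\frac1{16J^2}\le t\le\frac1{10}$. These constants depend only on $m$.

For an integer $\ell\ge1$, let $\Gamma=\{1/\ell,2/\ell,\dots,1\}^m$ and $N=\ell^m$. Let $\mathcal A$ be the set of the $m\ell$ hyperplanes $\{x_k=j/\ell\}$, where $1\le k\le m$ and $1\le j\le\ell$. For $a\in\mathcal A$, let $E_a$ be the set of grid points on $a$. For $\theta\in\Gamma$, let $\mathcal A_\theta$ be the set of the $m$ hyperplanes through $\theta$.

Take one matrix $S_{ab}=S_{ba}\in S^M$ for each unordered pair $a,b\in\mathcal A$, allowing $a=b$. Define block matrices of dimension $n=m\ell M$ by
\[
S=\frac1{\sqrt m}[S_{ab}]_{a,b\in\mathcal A},\qquad Q=(2+3t)I-S.
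\]
Write $S_\theta$ and $Q_\theta$ for their principal submatrices on the blocks in $\mathcal A_\theta$. Let $Z(x)$ be block diagonal, with block $(x_k-j/\ell)I_M$ at the hyperplane $\{x_k=j/\ell\}$. Our instance is
\begin{equation}\label{eq:P}
P(x)=Z(x)^2+\gamma Q,\qquad \gamma=\frac t{100\,m\ell^2}.
\end{equation}
For $\theta\in\Gamma$, the principal submatrix of $P(\theta)$ on $\mathcal A_\theta$ is $\gamma Q_\theta$.

\begin{lem}\label{lem:pos}
Suppose that
\begin{equation}\label{eq:norms}
\|S_{ab}\|\le3\ \text{ for all }a,b,\qquad \|S_\theta\|\le2+t\ \text{ for all }\theta\in\Gamma .
\end{equation}
Then $P(x)\succeq\gamma tI$ on $\R^m$. Moreover $\|\gamma Q\|\le1$, so $P(x)\preceq2I$ on $[0,1]^m$.
\end{lem}
\begin{proof}
Fix $x$, let $\theta$ be a nearest grid point, and let $z_a$ be the distance from $x$ to the hyperplane $a$. Then
\[
\sum_{a\notin\mathcal A_\theta}z_a^{-2}\le2m\ell^2\sum_{j\ge1}\big(j-\tfrac12\big)^{-2}=\pi^2m\ell^2\le10m\ell^2 .
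\]
For a block vector $v=(v_a)$, put $\xi=(\sum_{a\in\mathcal A_\theta}\|v_a\|^2)^{1/2}$ and $\zeta=\sum_{a\notin\mathcal A_\theta}\|v_a\|$. By Cauchy--Schwarz, $\zeta^2\le10m\ell^2\|Z(x)v\|^2$. Using \eqref{eq:norms},
\[
v^TSv\le(2+t)\xi^2+6\xi\zeta+3\zeta^2\le(2+2t)\xi^2+\frac{10}t\zeta^2\le(2+2t)\|v\|^2+\frac1\gamma\|Z(x)v\|^2 .
\]
This says that $v^TP(x)v\ge\gamma t\|v\|^2$. Finally, $\|Q\|\le3+3m\ell\le1/\gamma$, and $\|Z(x)\|\le1$ on the cube.
\end{proof}

For a finite set $E$, let $r_W(E)=\rank\sum_{\theta\in E}W(\theta)$. This measures how much of a certificate is in use on $E$, and it is at most the size. All three lower bounds follow from the next statement.

\begin{prop}\label{prop:key}
For every $\ell$ there are $M$ and matrices $S_{ab}$ satisfying \eqref{eq:norms} with the following property. Let $\tilde P:\Gamma\to S^n$ be any function such that the principal submatrix of $\tilde P(\theta)$ on $\mathcal A_\theta$ is $Q_\theta$ for each $\theta$. Then every certificate $(W,G)$ for $\tilde P$ on $\Gamma$ satisfies
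\begin{equation}\label{eq:key}
\sum_{a\in\mathcal A}r_W(E_a)>\frac\mu2\,\ell^m .
\end{equation}
\end{prop}

\subsection{Why this instance?}

Here is an informal outline of the proof. For large random blocks, the eigenvalues of $S_\theta$ follow the semicircle law. A certificate writes $Q_\theta$ as a sum of matrices $yy^T$, so the spectral densities of the vectors $y$ relative to $\sigma$ add up to a multiple of $2+3t-\lambda$. This function is positive on $[-2,2]$ but negative at $2+4t$.

If \eqref{eq:key} fails, the vectors $y$ are confined to small subspaces along the hyperplanes. We show that their spectral densities, averaged over most of the grid, then behave like sums of squares of polynomials of degree less than $J$. Such sums are nonnegative at $2+4t$ as well. The polynomial that detects the conflict is
\[
f(\lambda)=\sum_{j=0}^{2J-1}u_j(2+4t)\,u_j(\lambda).
\]
By orthonormality and \eqref{eq:cheb},
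\begin{equation}\label{eq:f}
\int fg\,d\sigma=g(2+4t)\ \text{ if }\deg g\le2J-1,\qquad \max_{[-2,2]}|f|\le e(2J)^3\le22J^3 .
\end{equation}

\subsection{The free model}

Let $\mathcal U=\bigoplus_{\theta\in\Gamma}\R^N$. The factor $\R^N$ leaves room for matrices $W(\theta)$ of rank greater than one. Let $I_\theta$ be the projection onto the summand $\theta$, let $I_a=\sum_{\theta\in E_a}I_\theta$, and form the external direct sum
\[
\mathcal H=\bigoplus_{a\in\mathcal A}I_a\,\mathcal U .
\]
Its standard basis is indexed by triples $(a,\theta,i)$ with $\theta\in E_a$ and $1\le i\le N$. We regard operators on $I_a\mathcal U$ as operators on $\mathcal U$ by extending them by zero.

For $a\ne b$, let $\sqrt m\,C_{ab}$ exchange the basis vectors $(a,\theta,i)$ and $(b,\theta,i)$ for all $\theta\in E_a\cap E_b$ and all $i$, and send the other basis vectors to zero. Let $\sqrt m\,C_{aa}$ be the projection onto the summand $a$. Summing over unordered pairs, with one letter of $\mathcal F$ for each pair, define
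\[
H=\sum C_{ab}\otimes S_{ab},\qquad L=\sum C_{ab}\otimes T_{ab},\qquad \hat H=L+L^*=\sum C_{ab}\otimes\hat S_{ab}.
\]
Grouping coordinates by $(\theta,i)$ shows that $H$ is the direct sum of $N$ copies of each $S_\theta$.

\begin{defn}
A block diagonal operator $B=\bigoplus_aB_a$ on $\mathcal H$ is \emph{diffuse} if $\|B\|\le1$ and $\|I_\theta B_a\|^2\le\mu$ for all $a$ and $\theta$.
\end{defn}

\begin{lem}\label{lem:tail}
The operator $L$ is an isometry. If $B$ is diffuse, then
\[
\|(L^*)^J(B\otimes1)\|^2\le\mu+m\big(1-\tfrac1m\big)^{J-1}.
\]
\end{lem}
\begin{proof}
The relations among the $T_{ab}$ give $L^*(Y\otimes1)L=\eta(Y)\otimes1$, where $\eta(Y)=\sum C_{ab}YC_{ab}$. For block diagonal $Y=\bigoplus_aY_a$, the definition of $C_{ab}$ yields
\begin{equation}\label{eq:eta}
\eta(Y)=\bigoplus_aI_a\bar YI_a,\qquad\text{where }\bar Y=\frac1m\sum_bY_b\text{ acts on }\mathcal U .
\end{equation}
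Each grid point lies on $m$ hyperplanes, so $\eta(I)=I$ and $L^*L=1$.

For an operator $X$ on $\mathcal U$, let $\Psi_k(X)=\sum_aI_aXI_a$, summed over the $\ell$ hyperplanes orthogonal to the $k$th axis. This map deletes the blocks $I_\theta XI_{\theta'}$ with $\theta_k\ne\theta'_k$, and it does not increase the norm. Put $\Psi=\frac1m\sum_k\Psi_k$. By \eqref{eq:eta} we have $\overline{\eta(Y)}=\Psi(\bar Y)$, and therefore $\|\eta^J(Y)\|\le\|\Psi^{J-1}(\bar Y)\|$.

Take $Y=BB^T$. Then $0\preceq Y_b\preceq I_b$, so $\|\bar Y\|\le1$. Also $\|I_\theta\bar YI_\theta\|\le\mu$, since only the $m$ hyperplanes through $\theta$ contribute. Expand $\Psi^{J-1}$ as an average of $m^{J-1}$ words in the $\Psi_k$. A word that contains every letter keeps only the diagonal blocks, so it maps $\bar Y$ to an operator of norm at most $\mu$. The other words form a fraction at most $m(1-1/m)^{J-1}$ of the total. Since $\|(L^*)^J(B\otimes1)\|^2=\|\eta^J(Y)\|$, the bound follows.
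\end{proof}

\begin{lem}\label{lem:free}
For $z,z'\in\ker L^*$ and every polynomial $g$,
\begin{equation}\label{eq:semi}
\langle z',g(\hat H)z\rangle=\langle z',z\rangle\int g\,d\sigma .
\end{equation}
If $B$ is diffuse, then $(B^T\otimes1)f(\hat H)(B\otimes1)\succeq-t/20$.
\end{lem}
\begin{proof}
If $L^*z=0$, then $\hat Hz=Lz$ and $\hat HL^jz=L^{j+1}z+L^{j-1}z$ for $j\ge1$. Hence $u_j(\hat H)z=L^jz$. This vector is orthogonal to $\ker L^*$ for $j\ge1$, which proves \eqref{eq:semi} for $g=u_j$, and so for all $g$.

Next we use the Wold decomposition. Any $y\in\mathcal H\otimes\mathcal F$ is an orthogonal sum $y'+y''$ with
\[
y''=L^J(L^*)^Jy,\qquad y'=\sum_{j<J}L^jz_j,\qquad z_j=(1-LL^*)(L^*)^jy\in\ker L^* .
\]
By \eqref{eq:semi} and \eqref{eq:f},
\[
\langle y',f(\hat H)y'\rangle=\sum_{i,j<J}\langle z_i,z_j\rangle\int fu_iu_j\,d\sigma=\Big\|\sum_{j<J}u_j(2+4t)z_j\Big\|^2\ge0 .
\]
Since $\|\hat H\|\le2$, we have $\|f(\hat H)\|\le22J^3$. Therefore
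\[
\langle y,f(\hat H)y\rangle\ge\langle y'',f(\hat H)y\rangle+\langle y',f(\hat H)y''\rangle\ge-44J^3\,\|y\|\,\|(L^*)^Jy\| .
\]
Let $y=(B\otimes1)v$ with $\|v\|=1$. By Lemma~\ref{lem:tail} and \eqref{eq:const}, the right side is at least $-1/(320J^2)\ge-t/20$.
\end{proof}

\subsection{Back to matrices}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Take the $S_{ab}$ from Fact~\ref{fact:strong}. We first show that for large $M$ they satisfy \eqref{eq:norms} and
\begin{gather}
\tr Q_\theta\le3mM\quad\text{and}\quad\tr\big(f(S_\theta)Q_\theta\big)\le-\tfrac9{10}\,tmM\qquad\text{for all }\theta\in\Gamma,\label{eq:traces}\\
(B^T\otimes I)f(H)(B\otimes I)\succeq-\tfrac t{10}I\qquad\text{for all diffuse }B.\label{eq:uniform}
\end{gather}
The bounds \eqref{eq:norms} follow from $\|\hat S_{ab}\|\le2$ and $\|\hat H\|\le2$.

For \eqref{eq:traces}, apply the trace limit to $g(H)$ compressed to the coordinates over $\theta$. The vectors $e\otimes\Omega$ lie in $\ker L^*$, so \eqref{eq:semi} gives $\tr g(S_\theta)/(mM)\to\int g\,d\sigma$ for every polynomial $g$. The integral of $2+3t-\lambda$ is less than $3$. By \eqref{eq:f}, the integral of $f(\lambda)(2+3t-\lambda)$ is $-t$.

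For a fixed diffuse $B$, the least eigenvalue of the left side of \eqref{eq:uniform} converges to a limit that is at least $-t/20$, by Lemma~\ref{lem:free}. The diffuse operators form a compact set that does not depend on $M$. Because $\|f(H)\|$ stays bounded, this eigenvalue is Lipschitz in $B$ uniformly in $M$. So the convergence is uniform in $B$, which gives \eqref{eq:uniform}. Fix such an $M$. The matrices are now chosen, independently of any certificate.

Suppose that a certificate $(W,G)$ for $\tilde P$ violates \eqref{eq:key}. Then each $W(\theta)$ has rank at most $N$, so $W(\theta)=R_\theta^TR_\theta$ with $R_\theta\in\R^{N\times K}$. The subspace
\[
V_a=\{(R_\theta g)_{\theta\in E_a}:g\in\R^K\}\subset I_a\,\mathcal U
\]
has dimension $r_W(E_a)$. Let $\Pi_a$ be the orthogonal projection onto it. Call $\theta$ \emph{good} if $\tr(I_\theta\Pi_a)\le\mu$ for all $a$. Since
\[
\sum_{a,\theta}\tr(I_\theta\Pi_a)=\sum_ar_W(E_a)\le\mu N/2,
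\]
at least $N/2$ points are good. Let $\chi$ be the sum of $I_\theta$ over the good points. Then $B=\bigoplus_a\chi\Pi_a$ is diffuse, because $\|I_\theta\Pi_a\|^2\le\tr(I_\theta\Pi_a)$.

Index the rows of $\tilde P$ by pairs $(a,\alpha)$ with $1\le\alpha\le M$, and take the vectors $g^\rho_{(a,\alpha)}$ from \eqref{eq:gram}. Define $y^\rho\in\mathcal H\otimes\R^M$ by
\[
y^\rho(a,\theta,i,\alpha)=\big(R_\theta\,g^\rho_{(a,\alpha)}\big)_i .
\]
For fixed $(a,\alpha)$ these coordinates form a vector in $V_a$. So $(B\otimes I)y^\rho$ is just $y^\rho$ with the coordinates over the bad points set to zero. For fixed $(\theta,i)$ they form a vector $y^\rho_{\theta,i}\in\R^{mM}$, and \eqref{eq:gram} says that
\[
\sum_{\rho,i}y^\rho_{\theta,i}\,(y^\rho_{\theta,i})^T=Q_\theta .
\]
Apply \eqref{eq:uniform} to each $y^\rho$ and add. As $H$ acts by $S_\theta$ on the coordinates $(\theta,i)$, the result is
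\[
\sum_{\theta\text{ good}}\tr\big(f(S_\theta)Q_\theta\big)\ \ge\ -\frac t{10}\sum_{\theta\in\Gamma}\tr Q_\theta .
\]
By \eqref{eq:traces}, the left side is at most $-\frac9{20}tmMN$ and the right side is at least $-\frac3{10}tmMN$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main}(b) and~\ref{thm:methods}]
Let $\ell=\lfloor t/\sqrt{200m\delta}\rfloor$, which is of order $\delta^{-1/2}$ for small $\delta$. Define $P$ by \eqref{eq:P}, using the matrices of Proposition~\ref{prop:key}. Since $\gamma t/2\ge\delta$, Lemma~\ref{lem:pos} gives $P/2\in\Pd$. Positive constant factors can be absorbed into $G$, so every certificate for $P/2$ satisfies \eqref{eq:key}.

If its size is $K$, the left side of \eqref{eq:key} is at most $m\ell K$. Hence $K>\mu\ell^{m-1}/(2m)$, which is Theorem~\ref{thm:main}(b).

Next, combine certificates of size at most $K$ on $R$ cubes with sides $h_1,\dots,h_R$. Cube $\nu$ meets at most $m(\ell h_\nu+1)$ of the hyperplanes, and adds at most $K$ to $r_W(E_a)$ for each of them. Since $\sum h_\nu^m=1$, H\"older's inequality gives $\sum h_\nu\le R^{1-1/m}$. Thus
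\[
\frac\mu2\,\ell^m<Km\big(\ell R^{1-1/m}+R\big).
\]
Either $R>\ell^m$, or the right side is at most $2Km\ell R^{1-1/m}$. In both cases $R\ge(\mu/(4Km))^{m/(m-1)}\ell^m$, which is Theorem~\ref{thm:methods}(a).

Finally, the identity in Theorem~\ref{thm:methods}(b) is a certificate with $W=\bigoplus_jg_jvv^T$, where $v$ lists the monomials of degree at most $r$ in each variable. On a hyperplane $a\in\mathcal A$, the vectors $v(x)$ span a space of dimension at most $(r+1)^{m-1}$. So \eqref{eq:key} gives $m\ell q(r+1)^{m-1}>\mu\ell^m/2$, as required.
\end{proof}

\section{Affine matrices on a ball}\label{sec:ball}

On a cube, an affine matrix can be tested at the vertices. On a ball, the equation $\|y\|^2=1$ of the boundary lets an affine matrix imitate the quadratic instance \eqref{eq:P}.

\begin{proof}[Proof of Theorem~\ref{thm:ball}]
Write $y=(y_0,y_1,\dots,y_m)$. First we prove the upper bound. For $\|y\|\le1$,
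\[
A((1+\delta)y)=(1+\delta)A(y)-\delta A(0)\succeq0,
\]
so $A\succeq0$ on the ball of radius $1+\delta$. Let $\{\omega_j\}$ be a maximal $\sqrt\delta$-separated set of unit vectors in $\R^m$. It has $O(\delta^{-(m-1)/2})$ elements. Its convex hull contains the ball of radius $1-\delta/2$, so the convex hull of the vectors $(1+\delta)\omega_j$ contains the unit ball. Setting $\varphi=\arccos y_0$, we can therefore write every $y$ in the unit ball as a convex combination
\[
y=\sum_j\lambda_j(y)\,\big(\cos\varphi,\ (1+\delta)\sin\varphi\;\omega_j\big).
\]
The matrix $A(\cos\varphi,(1+\delta)\sin\varphi\,\omega_j)$ is positive semidefinite for all real $\varphi$, and its entries are quadratic forms in $v=(\cos\frac\varphi2,\sin\frac\varphi2)^T$. By Fact~\ref{fact:binary}, $A$ has a certificate with $W=\bigoplus_j\lambda_j(y)vv^T$.

Next we prove the lower bound, which is trivial for $m=1$. For $m\ge2$, take $P$ from \eqref{eq:P} and Proposition~\ref{prop:key}, and set $x=\sqrt m\,(y_1,\dots,y_m)$. Then $Z(x)=Z(0)+\sum_{k=1}^my_kZ_k$, where the $Z_k/\sqrt m$ are projections with orthogonal ranges. Let $A(y)$ be the matrix of the following quadratic form in $u\in\R^n$ and $z=(z_0,\dots,z_m)\in(\R^n)^{m+1}$:
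\[
2\Big\|Z(0)u+\sum_{k=1}^mZ_kz_k\Big\|^2+\gamma\,u^TQu+(2m+1)\Big(\|z\|^2-2\sum_{k=0}^my_k\,u^Tz_k+\|u\|^2\Big).
\]
It is affine in $y$, and its norm on the ball is bounded in terms of $m$.

Suppose $\|y\|=1$, and let $\varepsilon_k=z_k-y_ku$. The last bracket equals $\|\varepsilon\|^2$. The first term equals $2\|Z(x)u+\sum_kZ_k\varepsilon_k\|^2$, which is at least $\|Z(x)u\|^2-2m\|\varepsilon\|^2$. By Lemma~\ref{lem:pos}, the form is at least
\[
u^TP(x)u+\|\varepsilon\|^2\ \ge\ \gamma t\|u\|^2+\|\varepsilon\|^2\ \ge\ \frac{\gamma t}3\big(\|u\|^2+\|z\|^2\big).
\]
Because $A$ is affine, this bound extends to the whole ball. So a multiple of $A$ satisfies the hypothesis of the theorem for some $\ell$ of order $\delta^{-1/2}$.

Let $(W,G)$ be a certificate of size $K$ for $A$. For each $\theta\in\Gamma$, choose a unit vector $y$ with $x=\theta$, which is possible since $\|\theta\|\le\sqrt m$. Put $\hat y=(1,y_0,\dots,y_m)^T$. Substituting $z_k=y_ku$ gives
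\[
(\hat y\otimes I)^TA(y)(\hat y\otimes I)=2Z(\theta)^2+\gamma Q .
\]
The right side thus has the certificate $(W(y)\otimes\hat y\hat y^T,\,G)$ on $\Gamma$, of size $(m+2)K$. Its principal submatrix on $\mathcal A_\theta$ is $\gamma Q_\theta$. Proposition~\ref{prop:key} gives $m\ell(m+2)K>\mu\ell^m/2$, so $K\ge c\,\delta^{-(m-1)/2}$.
\end{proof}

\section{Conclusion}

For fixed degree $d\ge2$ and unrestricted matrix dimension, the optimal certificate size at margin $\delta$ has order $\delta^{-(m-1)/2}$. It is attained by factoring exactly in one variable and using Bernstein coefficients in the rest. When $m\ge2$, better termination tests of bounded size can improve the worst case of subdivision into cubes only by a constant factor.

Some questions remain open. We do not know the smallest $n$ for which the lower bounds hold, or an explicit choice of the matrices $S_{ab}$. We also do not know whether semidefinite formulations whose coefficients depend on $n$ can be smaller. Finally, the constants in \eqref{eq:const} were chosen for convenience, and the best dependence on $m$ and $d$ has yet to be determined.

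\end{document}
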